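# Which Interventions Must Be Repeated? Nonparametric Identifiability of Causal Representations without Genericity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of $n$ latent causal variables and their graph from an unknown nonlinear mixture, observed under perfect single-node interventions with unknown targets. Existing guarantees for arbitrary mechanisms and arbitrary $n$ use two interventions on every node. They also need either the pairing of the environments or an observational dataset. We determine which of the second interventions are needed. Suppose that observational data are available, every node is targeted, and the density ratios are monotone. Then a design identifies every model on a graph if and only if the nodes targeted more than once form a vertex cover of the graph's transitive reduction. No pairing, faithfulness or genericity is assumed. We also give conditions under which the interventional distributions determine the observational one. Consequently, for $n\ge3$, two interventions per node suffice with neither pairing nor observational data, even without monotonicity. This is false for $n=2$. For $n\ge4$ and monotone ratios, the least number of single-node environments that works for all graphs is exactly $2n-1$.

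## 1 Introduction

Causal representation learning (CRL) asks for the causal variables behind a set of low-level measurements, together with the graph that relates them. If the mechanisms and the measurement map are unrestricted, a single distribution is compatible with many different answers. Interventions on the latent variables can remove this ambiguity. Since each intervention is a separate experiment, one wants to know which ones are necessary.

**Identifiability.** Von Kügelgen et al. [1] proved that two perfect interventions per node identify a faithful nonparametric model, provided the learner knows which environments share a target. For two variables, they showed that observational data and one intervention per node suffice under a genericity condition. Varıcı et al. [2, 3] removed the pairing and faithfulness by adding an observational environment, for a total of $2n+1$ datasets.

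**What does a second intervention provide?** In these proofs it isolates its own target, because the density ratio of two interventions on a node depends on that node only. We show that it also fixes the direction of the adjacent edges in the transitive reduction. Once all such edges are fixed, one intervention suffices for each remaining variable.

**Problem Setting.** We work in the setting of [1] (§2). Our guarantees hold for *all* mechanisms that satisfy smoothness and discrepancy conditions, including fine-tuned and unfaithful ones.

**Contributions.** We give a necessary and sufficient graphical criterion for a design to be identifying (Prop. 3.1 and Thm. 3.2). We then show when the observational distribution can be recovered from interventional data alone (Thm. 3.4). Together, these results remove the pairing from the main theorem of [1] without adding data (Cor. 4.1). They also lower its $2n$ environments to the optimal $2n-1$ (Cor. 4.2) and give the optimal number for each graph (Cor. 4.3).

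**Related Work.** Besides [1–3], the closest study is that of Wendong et al. [4], where one intervention per node suffices because the graph and targets are known. Other results restrict the latent model or the mixing [5–7], or observe the same unit before and after an intervention [8, 9]. For observed variables, Choo et al. [10] showed that the single-node intervention sets that verify a graph are the vertex covers of its covered edges. Our criterion has the same form, but concerns different edges and the *repeated* targets. Appx. A compares the guarantees and credits the tools we borrow.

## 2 Nonparametric Causal Representation Learning

**Notation.** We write $[n]=\{1,\dots,n\}$, $v_A=(v_i)_{i\in A}$, $v_{-i}=v_{[n]\setminus\{i\}}$ and $\partial_i=\partial/\partial v_i$. The parents and strict ancestors of $i$ are $\mathrm{pa}(i)$ and $\mathrm{an}(i)$. A set is *ancestral* if it contains the parents of its elements. Diffeomorphisms are $C^1$ with $C^1$ inverse. The measure with density $r$ relative to $P$ is $rP$.

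### 2.1 Data Generating Process

Let $G$ be a directed acyclic graph (DAG) on $[n]$. The latent vector $V\in\mathbb R^n$ has density $\prod_i p_i(v_i\mid v_{\mathrm{pa}(i)})$. We observe $X=f(V)$, where $f$ is a diffeomorphism onto $\mathcal X\subseteq\mathbb R^d$. We regard $V=f^{-1}$ as a coordinate system on $\mathcal X$, and call the law $P$ of $X$ the *observational distribution*.

**(A1)** Each $p_j$ is positive and $C^1$, and $\partial_ip_j\not\equiv0$ for every $i\in\mathrm{pa}(j)$.

The second part says that $G$ has no idle edges. It is weaker than faithfulness.

The *transitive reduction* $G^{\rm tr}$ consists of the edges $i\to j$ of $G$ for which there is no other directed path from $i$ to $j$.

### 2.2 Learning Target

Let $Z:\mathcal X\to\mathbb R^n$ be another diffeomorphism and $\hat G$ another DAG. As in [1], we write $(V,G)\sim_{\rm CRL}(Z,\hat G)$ if there are a graph isomorphism $\pi:G\to\hat G$ and diffeomorphisms $\phi_i$ of $\mathbb R$ with $Z_{\pi(i)}=\phi_i(V_i)$ for all $i$. Interventional data cannot resolve these ambiguities [1, Prop. 3.1].

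### 2.3 Multi-Environment Data

Each environment $e$ in a finite set $\mathcal E$ replaces the mechanism of one node $t(e)$ by a density $\tilde p_e(v_{t(e)})$. Its distribution is

$$P^e=r_eP,\qquad r_e=\frac{\tilde p_e(v_{t(e)})}{p_{t(e)}(v_{t(e)}\mid v_{\mathrm{pa}(t(e))})}.$$

The *block* of node $i$ is $B_i=t^{-1}(i)$, and $k_i=|B_i|$. A node is *single* if $k_i=1$ and *repeated* if $k_i\ge2$. We call $(k_1,\dots,k_n)$ the *design*. The unlabelled partition of $\mathcal E$ into blocks is the *grouping*; it generalizes the pairing of [1].

**(A2)** Every $k_i\ge1$, and every $\tilde p_e$ is positive and $C^1$.

**(A3)** For each $e$, the derivative $\partial_{t(e)}r_e$ is nonzero on a dense set. For distinct $e,e'$ in one block, $(\tilde p_e/\tilde p_{e'})'$ is nonzero on a dense set.

This is the interventional discrepancy of [2, 4], with "almost everywhere" relaxed to "on a dense set". For real-analytic densities, it says only that the mechanisms at a node are pairwise different. We call $r_e$ *monotone* if $\partial_{t(e)}r_e$ vanishes nowhere, as is assumed in [1, Thm. 3.2].

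A *model* $M$ consists of the objects above, subject to (A1)–(A3). A *candidate* is any model $\hat M$ on the same $\mathcal X$ and $\mathcal E$ whose interventional distributions satisfy $Q^e=P^e$ for all $e$. We denote its variables by $Z$, its mechanisms by $q_i,\tilde q_e$, and its observational distribution by $Q$. Its other objects carry a hat. A candidate may have a different graph, design, grouping and observational distribution.

## 3 Identifiability Theory

We begin with the obstruction, which is proved in Appx. B.

**Proposition 3.1 (Necessity of a vertex cover).** *Let a DAG $G$ and a design be given, and suppose that an edge of $G^{\rm tr}$ joins two single nodes. Then there is a model with this graph and design, and a candidate with the same targets and with $Q=P$, such that $(V,G)\not\sim_{\rm CRL}(Z,\hat G)$. Both have real-analytic mechanisms, and the derivatives in (A3) vanish nowhere. If $G$ has only one edge, both are faithful.*

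The main theorem shows that this is the only obstruction.

**Theorem 3.2 (Identifiability from repeated interventions on a vertex cover).** *Let $M$ be a model and $\hat M$ a candidate. Assume that*

- **(C1)** *every edge of $G^{\rm tr}$ has a repeated endpoint;*
- **(C2)** *at least one of the following holds: (i) $r_e$ is monotone whenever $k_{t(e)}=2$; (ii) every node is repeated; (iii) $\hat M$ has the same grouping as $M$;*
- **(C3)** *$Q=P$, as is the case if the candidate must also fit observational data.*

*Then $(V,G)\sim_{\rm CRL}(Z,\hat G)$, and the isomorphism $\pi$ satisfies $\hat t=\pi\circ t$.*

*Proof sketch (full proof in Appx. C.2).* Conditions (C2) and (C3) force the groupings to agree, so the nodes of the two models can be matched. Take a sink $i$ of $\hat G$, and suppose that $i\to j$ is an edge of $G^{\rm tr}$. Varying $Z_i$ alone leaves the density ratios of node $j$ unchanged. If $j$ is repeated, it also leaves $V_j$ unchanged, so $p_j$ cannot depend on $v_i$. If $i$ is repeated, it induces an increasing map of $V_j$ that preserves the interventional density of $V_j$. This map must be the identity, with the same conclusion. Hence $i$ is a sink of $G$. We identify it, remove it, and use induction. ∎

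**Remark 3.3.** The proof also allows edges $i\to j$ of $G^{\rm tr}$ with $B_i=\{a\}$ and $B_j=\{b\}$, provided that for each such edge

$$(V_{\mathrm{an}(j)\setminus\{i\}},\,r_b)\ \text{ has different laws under }P\text{ and }P^a.\tag{1}$$

For $n=2$, this is the genericity condition of [1, Thm. 3.2], so that theorem is a special case. Genericity is needed only on the edges of $G^{\rm tr}$ that the design leaves uncovered.

**On the Cover Condition (C1).** The learner need not know $G$ or the design, and candidates need not satisfy (C1). The condition can also be checked after fitting, by applying the theorem with the fitted model in the role of $M$.

Next, we show that (C3) often holds without observational data.

**Theorem 3.4 (Identifiability of the observational distribution).** *Let $M$ have at least three repeated nodes. Assume that either*

- *(a) at most one node is single, or*
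- *(b) the mechanisms $p_i$ and $\tilde p_e$ are real analytic.*

*Then every candidate satisfies $Q=P$.*

In (b), neither the mixing nor the candidate needs to be analytic.

*Proof sketch (full proof in Appx. C.3).* Let $W=dQ/dP$, and let $c$ be the derivative of $\log W$ along a sink of the candidate. Every $\log r_e$ outside the block of that sink has the same derivative $c$. A dimension count for this linear system shows that $c=0$ on an open set. We extend this to all of $\mathcal X$ by analyticity in case (b), and by a rigidity property of area-preserving flows in case (a). Joint interventions on two and three nodes then give a probability measure under which $\mathbb E W=\mathbb E W^2=1$. Hence $W=1$. ∎

Two repeated nodes are not enough.

**Example 3.5.** Let $P^1,\dots,P^4$ be Gaussian on $\mathbb R^2$, with identity covariance and means $(-1,0)$, $(2,0)$, $(0,2)$, $(0,1)$. They arise from $V=X$ with the empty graph, observational mean $(0,0)$, and blocks $\{1,2\},\{3,4\}$.

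Now let $Z=(X_1+2X_2,\;X_2-2X_1)$. It has covariance $5I$ and means $(-1,2)$, $(2,-4)$, $(4,2)$, $(2,1)$. So the same distributions arise from $Z$ with the empty graph, observational mean $(2,2)$, and blocks $\{1,3\},\{2,4\}$. Both models are faithful and analytic, and all ratios are monotone. They are not equivalent, and $Q\ne P$.

## 4 Interpreting the Criterion

**Corollary 4.1 (No pairing and no observational data).** *If $n\ge3$ and every node is repeated, then every candidate is equivalent to the ground truth. This fails for $n=2$.*

*Proof.* Theorem 3.4(a) gives (C3), and (C1) and (C2)(ii) hold. For $n=2$, see Example 3.5. ∎

**Corollary 4.2 (Optimal number over all graphs).** *Let $n\ge4$. Intervene once on an arbitrary node and twice on every other node. If the ratios are monotone or the grouping is known, these $2n-1$ environments identify the model, whatever its graph. No design with at most $2n-2$ interventions does so, even with observational data, known targets, monotone ratios and faithfulness.*

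*Proof.* Every edge has a repeated endpoint, so Theorems 3.4(a) and 3.2 apply. A smaller design has two single nodes or an untargeted node $u$. In the first case, apply Prop. 3.1 to the graph whose only edge joins these two nodes. In the second, let the only edge be $i\to u$, with $V_u=V_i+N$ for independent Gaussian noise $N$. Replacing $V_u$ by $V_u+V_i$ gives an inequivalent solution, as in [4, Prop. 4.3]. ∎

**Corollary 4.3 (Optimal number for each graph).** *Suppose that observational data are available, and that the ratios are monotone or the grouping is known. A design with all $k_i\ge1$ identifies every model on $G$ if and only if it satisfies (C1). The smallest such design has $n+\mathrm{vc}(G^{\rm tr})$ interventions, where $\mathrm{vc}$ is the vertex cover number. For analytic mechanisms and designs with at least three repeated nodes, the same equivalence holds without observational data.*

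*Proof.* Combine Prop. 3.1 with Theorems 3.2 and 3.4(b). ∎

Thus a star needs $n+1$ interventions, while a chain or a complete DAG needs $n+\lfloor n/2\rfloor$. No graph needs more than $2n-\lfloor\sqrt n\rfloor$. Indeed, $G^{\rm tr}$ has no triangles, so either a neighbourhood or a greedily chosen set is independent and has size at least $\lfloor\sqrt n\rfloor$.

## 5 Conclusions and Discussion

When every node is targeted and no genericity is assumed, second interventions are needed exactly on a vertex cover of the transitive reduction, under the side conditions (C2) and (C3). For $n\ge3$, two interventions per node make both side conditions automatic. All of these statements concern population distributions; we do not address estimation.

**Faithfulness.** The lower bound in Cor. 4.2 holds for faithful models. For a general graph, Prop. 3.1 does not provide faithful models, so the criterion may change if faithfulness is imposed on both the truth and the candidates.

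**Remaining Cases.** We do not know whether (C2) can be omitted. We also leave open whether Theorem 3.4 holds for non-analytic models with several single nodes, and whether five interventional environments alone suffice when $n=3$.

# Appendices

## A Comparison of Related Identifiability Results

All results below allow nonparametric mechanisms and mixing, with an unknown graph.

| Result | Interventions | Observational data | Pairing | Genericity or faithfulness |
|---|---|---|---|---|
| [1, Thm. 3.2], $n=2$ | $2$ | needed | not applicable | both |
| [1, Thm. 3.4] | $2n$ | no | needed | faithfulness |
| [2, Thm. 1] | $2n$ | needed | no | neither |
| Cor. 4.1, $n\ge3$ | $2n$ | no | no | neither |
| Cor. 4.2, $n\ge4$, monotone ratios | $2n-1$ (optimal) | no | no | neither |
| Cor. 4.3, monotone ratios | $n+\mathrm{vc}(G^{\rm tr})$ (optimal) | needed unless Thm. 3.4 applies | no | neither |

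Like [1, Thm. 3.2] and [2, Thm. 1], we require discrepancy between intervened and observational mechanisms. The paired result [1, Thm. 3.4] requires it only between the two interventions, but at every point.

The proofs borrow several ideas. Lemma C.1 combines the ratio argument of [1] with the triangularity argument of [4]. The uniqueness of monotone measure-preserving maps of the line is used as in [8, Lemma 2]. That single-node data determine joint interventions is observed in [3]. The coordinates in Appx. B are rescaled conditional distribution functions, as in the Darmois construction [11], of a density of Sarmanov type.

## B Proof of Proposition 3.1

We build the models on $(-1,1)^n$. Applying $\operatorname{artanh}$ to each latent coordinate transfers them to $\mathbb R^n$.

Let $i\to j$ be the given edge. Since it lies in $G^{\rm tr}$, the set $\mathrm{an}(j)\setminus\{i\}$ is ancestral. So there is a topological order in which $j$ immediately follows $i$.

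**Coordinates.** Denote coordinates $i$ and $j$ of the cube by $x$ and $y$. Put

$$g(x)=x^2-\tfrac13,\qquad H(x)=\tfrac13(x^3-x),\qquad J(x,y)=1+g(x)g(y)>0,$$

so that $H'=g$ and $H(\pm1)=0$. Define

$$(V_i,V_j)=\big(x,\;y+g(x)H(y)\big),\qquad (Z_i,Z_j)=\big(x+g(y)H(x),\;y\big).$$

For $l\ne i,j$, let $V_l=Z_l$ be the $l$-th coordinate. Both $V$ and $Z$ are analytic diffeomorphisms of the cube with Jacobian determinant $J$. In particular, $dv=dz$.

**Mechanisms.** Let $\alpha_l=\frac12+\frac1{4n}\sum_{m\in\mathrm{pa}(l)}V_m$, except that the term $m=i$ is omitted from $\alpha_j$. Then $\frac14<\alpha_l<\frac34$. As functions on the cube, set

$$p_i=q_i=\frac{1+\alpha_ix}2,\qquad p_j=q_j=\frac{1+\alpha_jy}2,\qquad p_l=q_l=\frac{1+\alpha_lV_l}2\quad(l\ne i,j).$$

Each model expresses these functions in its own coordinates. Since $\int_{-1}^1g(y)\,dy=\int_{-1}^1yg(y)\,dy=0$,

$$\int p_j\,dv_j=\frac12\int_{-1}^1(1+\alpha_jy)J(x,y)\,dy=1.$$

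Symmetrically, $\int q_i\,dz_i=1$. The other normalizations are immediate.

The $p_l$ have graph exactly $G$. For the edge $i\to j$, this holds because $\partial y/\partial v_i=-2xH(y)/J\not\equiv0$. Each $q_l$ depends only on $z_l$ and on variables that precede it once $i$ and $j$ are exchanged in the order. Their dependencies therefore define a DAG $\hat G$ satisfying (A1).

**Interventions.** Let $\tilde p_e(w)=\tilde q_e(w)=(1-\lambda_ew)/2$. Here the $\lambda_e\in[0,1)$ are distinct within each block, and $\lambda_e=0$ for the two environments that target $i$ and $j$. The joint densities of the two models are then the same functions on the cube. As $dv=dz$, we get $Q=P$ and $Q^e=P^e$ for all $e$.

Each ratio in (A3) is a nonconstant fractional linear function of $x$, $y$ or $V_l$. Since $\partial y/\partial v_j=\partial x/\partial z_i=1/J$, the derivatives in (A3) vanish nowhere in either model.

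Finally, $Z_j=y$ depends on both $V_i$ and $V_j$, so the models are not equivalent. If $G$ has one edge, each model consists of one dependent pair and otherwise independent variables, and is therefore faithful. ∎

The graphs need not even be isomorphic. Applied to the last edge of $1\to2\to3$, the construction gives $1\to2\leftarrow3$.

## C Identifiability Proofs

Fix a model $M$ and a candidate $\hat M$. Put $\ell_e=\log r_e$, $\hat\ell_e=\log\hat r_e$ and $W=dQ/dP$. Since $r_eP=\hat r_eQ$ and all densities are continuous and positive,

$$\ell_e=\hat\ell_e+\log W\quad\text{on }\mathcal X,\qquad\text{hence}\qquad \ell_e-\ell_{e'}=\hat\ell_e-\hat\ell_{e'}.\tag{2}$$

In particular, $W$ is $C^1$. If $e_1,\dots,e_m$ have distinct targets, then $r_{e_1}\cdots r_{e_m}P$ is the distribution under the joint intervention. Thus

$$\int r_{e_1}\cdots r_{e_m}\,dP=1.\tag{3}$$

For a vector field $D$, we write $DF$ for the derivative of $F$ along $D$. The dense sets in (A3) can be taken open, so their finite intersections are dense. A block is *common* if it is a block of both models. Identity (3) and Lemmata C.1 and C.2 also hold with the models exchanged.

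### C.1 Auxiliary Lemmata

**Lemma C.1.** *Let $D$ be a continuous vector field on $\mathcal X$.*

*(a) If $D\ell_e=D\ell_{e'}$ for distinct $e,e'\in B_i$, then $DV_i=0$.*

*(b) Let $A$ be ancestral. Suppose that each $i\in A$ satisfies $DV_i=0$ or has some $e\in B_i$ with $D\ell_e=0$. Then $DV_A=0$.*

*Proof.* For (a), we have $(\log(\tilde p_e/\tilde p_{e'}))'(V_i)\,DV_i=0$. For (b), proceed in topological order: once $DV_{\mathrm{pa}(i)}=0$, we have $D\ell_e=\partial_i\ell_e\,DV_i$. In both cases the first factor is nonzero on a dense set, and $DV_i$ is continuous. ∎

**Lemma C.2.** *(a) If $|B_i\cap\hat B_j|\ge2$, then $B_i=\hat B_j$ and $Z_j=\phi(V_i)$ for a diffeomorphism $\phi$ of $\mathbb R$.*

*(b) Every block of size at least three is common. The two models have equally many blocks of each size.*

*Proof.* (a) Take distinct $e,e'$ in the intersection. For $l\ne i$, the field $\partial_l$ annihilates $\ell_e-\ell_{e'}$. By (2) and Lemma C.1(a) for $\hat M$, we get $\partial_lZ_j=0$. So $Z_j=\phi(V_i)$. The map $\phi$ is onto and has nonvanishing derivative, because $Z$ is a diffeomorphism.

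Suppose that $a\in\hat B_j$ has $t(a)=l\ne i$. By (2), $r_a/r_e$ is a function of $Z_j$, so $r_ap_i$ is a function of $v_i$ alone. If $l\notin\mathrm{pa}(i)$, this gives $\partial_lr_a\equiv0$. If $l\in\mathrm{pa}(i)$, then $r_a$ does not depend on $v_i$, and integration over $v_i$ shows that $r_a$ is constant. Both contradict (A3). Hence $\hat B_j\subseteq B_i$, and equality follows by symmetry.

(b) Suppose that $e_1,e_2,e_3\in\hat B_j$ have distinct true targets $i_1,i_2,i_3$, listed in topological order. The Jacobian of $(\ell_{e_2}-\ell_{e_1},\,\ell_{e_3}-\ell_{e_1})$ with respect to $(v_{i_2},v_{i_3})$ is triangular. Its diagonal entries are $\partial_{i_2}\ell_{e_2}$ and $\partial_{i_3}\ell_{e_3}$, so it has rank two somewhere. This is impossible, because both functions depend on $Z_j$ alone. So two of the environments share a true target, and (a) applies.

The numbers of blocks of sizes one and two are then determined by $n$ and $|\mathcal E|$. ∎

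**Lemma C.3.** *Under (C2) and (C3), the two models have the same grouping.*

*Proof.* By (C3), $r_e=\hat r_e$ for all $e$. Under (C2)(iii) there is nothing to prove.

Assume (C2)(i), and let $B_i=\{a,b\}$. Fix the parent values, and draw $Y,Y'$ independently from $p_i(\cdot\mid v_{\mathrm{pa}(i)})$. Since $\mathbb E r_a(Y)=\mathbb E r_b(Y)=1$, Chebyshev's identity gives

$$2\big(\mathbb E[r_a(Y)r_b(Y)]-1\big)=\mathbb E\big[(r_a(Y)-r_a(Y'))(r_b(Y)-r_b(Y'))\big],$$

where $+\infty$ is allowed. Each of $\partial_ir_a$ and $\partial_ir_b$ has a constant sign on $\mathbb R^n$. So the right side is nonzero, with the same sign for all parent values. It follows that $\int\hat r_a\hat r_b\,dQ=\int r_ar_b\,dP\ne1$.

By (3) for $\hat M$, the environments $a$ and $b$ share a candidate target. Lemma C.2 now shows that all true blocks of size at least two are common, and that $\hat M$ has no other blocks of these sizes. So the groupings agree.

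Assume instead (C2)(ii), and suppose that the groupings differ. Let $j$ be the last node, in a topological order of $\hat G$, whose block is not common. Put $D=\partial/\partial z_j$.

If $B_i$ is common, then $DV_i=0$ by Lemma C.2(a). Otherwise $|B_i\cap\hat B_j|\le1$, so there is some $e\in B_i\setminus\hat B_j$. The candidate block of $e$ is not common, so $\hat t(e)$ precedes $j$. Hence $D\ell_e=D\hat\ell_e=0$. Lemma C.1(b) gives $DV=0$, which is impossible. ∎

**Lemma C.4 (Rigidity of planar flows).** *Let $\omega$ be a measure on $\mathbb R^2$ with a continuous positive density, and let $\zeta:\mathbb R^2\to\mathbb R$ be $C^1$. Let $\Phi,\Psi$ be complete $C^1$ flows that preserve $\omega$ and satisfy $\zeta\circ\Phi_\tau=\zeta\circ\Psi_\tau=\zeta+\tau$. Then $\Phi=\Psi$ if either*

*(i) $\omega\{0\le\zeta\le1\}<\infty$, or*

*(ii) the flows have a common nonconstant continuous invariant function.*

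*Proof.* Since $d\zeta\ne0$, the set $\Gamma=\{\zeta=0\}$ is a $C^1$ curve. The map $(w,z)\mapsto\Psi_z(w)$ is a diffeomorphism $\Gamma\times\mathbb R\to\mathbb R^2$. So $\Gamma$ is connected and is not a circle.

In these coordinates the density of $\omega$ does not depend on $z$. We can therefore parametrize $\Gamma$ by an open interval $I$ so that $\omega=dy\,dz$ and $\Psi_\tau(y,z)=(y,z+\tau)$. Preservation of area and continuity in $\tau$ give

$$\Phi_\tau(y,z)=(y+\kappa(\tau,z),\,z+\tau),$$

where $\kappa$ is continuous, $\kappa(0,z)=0$ and $I+\kappa(\tau,z)=I$.

Under (i), $I$ is bounded, so $\kappa=0$. Under (ii), the invariant is a function of $y$ that has every value of $\kappa$ as a period. These values form an interval containing zero. As the invariant is nonconstant, this interval is $\{0\}$. ∎

### C.2 Proof of Theorem 3.2

By Lemma C.3, we may relabel the nodes of $\hat M$ so that $\hat B_i=B_i$ for all $i$. By (C3), $r_e=\hat r_e$. We show by induction on $n$ that any two such models satisfy $Z_i=\phi_i(V_i)$ for all $i$, provided that (C1) or its relaxation in Remark 3.3 holds. The case $n=1$ is trivial.

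**Step 1: A sink of $\hat G$ is a sink of $G$.** Let $i$ be a sink of $\hat G$, and put $D=\partial/\partial z_i$. Then

$$D\ell_e=0\qquad\text{for all }e\notin B_i.\tag{4}$$

Suppose that $i$ has a child in $G$, and let $j$ be its first child in a topological order. Then $i\to j$ lies in $G^{\rm tr}$. The set $A=\mathrm{an}(j)\setminus\{i\}$ is therefore ancestral, and it contains $\mathrm{pa}(i)$ and $\mathrm{pa}(j)\setminus\{i\}$.

Fix $a\in B_i$ and $b\in B_j$. By (4) and Lemma C.1(b), both $V_A$ and $r_b$ are functions of $Z_{-i}$. Moreover, $D\hat\ell_a=D\ell_a=\partial_i\ell_a\,DV_i$. So (A3) for $\hat M$ shows that $DV_i\ne0$ on a dense set.

*Case 1: $j$ is repeated.* By (4) and Lemma C.1(a), $DV_j=0$. Hence $0=D\ell_b=-\partial_i\log p_j\cdot DV_i$. This gives $\partial_ip_j\equiv0$, contrary to (A1).

*Case 2: $i$ is repeated.* By Lemma C.2(a), $Z_i$ is a diffeomorphic function of $V_i$. So $(V_i,Z_{-i})$ is a global coordinate system.

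For $x,y\in\mathbb R$, define $T_{x,y}:\mathbb R^{n-1}\to\mathbb R^{n-1}$ as follows: the points with $(V_i,V_{-i})=(x,w)$ and $(V_i,V_{-i})=(y,T_{x,y}(w))$ have the same $Z_{-i}$. This map is $C^1$ in $(x,y,w)$, with $T_{x,x}=\mathrm{id}$ and $T_{y,x}=T_{x,y}^{-1}$. It fixes $w_A$, and its $j$-th component $\theta$ satisfies

$$r_b(w_A,y,\theta)=r_b(w_A,x,w_j).\tag{5}$$

Differentiating (5) in $w_l$, for $l\notin A\cup\{i,j\}$, gives $\partial_jr_b(w_A,y,\theta)\,\partial\theta/\partial w_l=0$. The first factor is nonzero on a dense set, by (A3) and because $(x,y,w)\mapsto(x,y,T_{x,y}(w))$ is a homeomorphism. So $\theta=\theta_{x,y,w_A}(w_j)$. This is a diffeomorphism of $\mathbb R$ with inverse $\theta_{y,x,w_A}$. It is increasing, by continuity from $x=y$.

Let $\mu_x$ be the law of $V_{-i}$ given $V_i=x$ under $P^a$. Its density is $\prod_{l\ne i}p_l$, evaluated at $v_i=x$. Since $i$ is a sink of $\hat G$, the variables $V_i$ and $Z_{-i}$ are independent under $P^a$. Hence $T_{x,y}$ maps $\mu_x$ to $\mu_y$. This holds for all $x,y$, because the densities and Jacobians are continuous.

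The marginal density of $\mu_x$ on $(w_A,w_j)$ is $p_j(w_j\mid w_A,x)\prod_{l\in A}p_l$, and the product does not involve $x$. A change of variables therefore gives

$$p_j(\theta(w_j)\mid w_A,y)\,\theta'(w_j)=p_j(w_j\mid w_A,x).\tag{6}$$

Multiplying (5) and (6), we obtain $\tilde p_b(\theta(w_j))\,\theta'(w_j)=\tilde p_b(w_j)$. So $\theta$ preserves the strictly increasing distribution function of $\tilde p_b$, and must be the identity. Now (6) says that $p_j$ does not depend on $v_i$, contrary to (A1).

*Case 3: both nodes are single.* Condition (C1) excludes this case. So does (1), because $(V_A,r_b)$ is a function of $Z_{-i}$, which has the same law under $Q=P$ and $Q^a=P^a$.

**Step 2: Identifying and removing the sink.** The set $[n]\setminus\{i\}$ is now ancestral in $G$. By (4) and Lemma C.1(b), $DV_{-i}=0$. The Jacobian of $z\mapsto v$ is thus block triangular, and so is its inverse. Hence $V_{-i}$ and $Z_{-i}$ are $C^1$ functions of each other, and $DV_i$ is nonzero with a constant sign.

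Under $P^a$ with $a\in B_i$, each of $V_i$ and $Z_i$ is independent of $Z_{-i}$. So for every $z_{-i}$, the monotone map $z_i\mapsto v_i$ sends $\tilde q_a$ to $\tilde p_a$. Only one map with the given orientation does this. Therefore $Z_i=\phi_i(V_i)$ for a diffeomorphism $\phi_i$.

Delete node $i$ and the environments in $B_i$, and treat $V_{-i}$ as the observation. We obtain two models on $n-1$ nodes with the same blocks, the same observational distribution and the same interventional distributions. Deleting a sink does not change the directed paths among the other nodes. So (A1)–(A3) and (C1), or its relaxation (1), are inherited. Induction gives $Z_l=\phi_l(V_l)$ for all $l$.

**Step 3: The graph.** Let $b\in B_j$ and $l\ne j$. By (A1), $l\to j$ lies in $G$ exactly when $r_b$ depends on $v_l$. Likewise, it lies in $\hat G$ exactly when $\hat r_b$ depends on $z_l$. Since $r_b=\hat r_b$ and the change of coordinates is element-wise, $G=\hat G$. ∎

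### C.3 Proof of Theorem 3.4

Let $\sigma$ be a sink of $\hat G$. Put $\hat B=\hat B_\sigma$, $D=\partial/\partial z_\sigma$ and $c=D\log W$. By (2),

$$D\ell_e=c\qquad\text{for all }e\notin\hat B.\tag{7}$$

**Step 1: It suffices to show that $c\equiv0$.** Take the blocks of three repeated nodes of $M$. Any $m$ of them meet at least $m$ candidate blocks. Indeed, those that are not common have size two, and they meet only non-common candidate blocks, which have size at most two.

By Hall's theorem, there are $e_1,e_2,e_3$ with distinct targets in both models. We may assume that $e_3\in\hat B$. If none of the three lies in $\hat B$, choose an element of $\hat B$ and substitute it for the one with the same true target, or for any one if there is none.

Let $\nu=\hat r_{e_1}\hat r_{e_2}Q$, which is a probability measure equivalent to $Q$. Using $r_e=W\hat r_e$, $P=W^{-1}Q$ and (3), we get

$$1=\int r_{e_1}r_{e_2}\,dP=\int W\,d\nu,\qquad 1=\int r_{e_1}r_{e_2}r_{e_3}\,dP=\int W^2\,\hat r_{e_3}\,d\nu.$$

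If $c\equiv0$, then $W$ is a function of $Z_{-\sigma}$. This vector has the same law under $\nu$ and $\hat r_{e_3}\nu$, because $\sigma$ is a sink. Hence $\int W^2d\nu=1$. So $W$ has variance zero under $\nu$, and $W\equiv1$.

**Step 2: Vanishing on an open set.** Number the nodes of $G$ in topological order. At a point $v$, consider the linear system

$$\nabla\ell_e(v)\cdot\xi=\lambda\qquad(e\notin\hat B)\tag{8}$$

in the unknowns $(\xi,\lambda)\in\mathbb R^n\times\mathbb R$. By (7), $(DV,c)$ is a nonzero solution at every point. We claim that *on some nonempty open set, all solutions have $\lambda=0$.*

Suppose not. Then the points that admit a solution with $\lambda\ne0$ are dense.

Let $N_l(v_1,\dots,v_l)\subseteq\mathbb R^l\times\mathbb R$ be the solution space of the equations with $t(e)\le l$. Let $d_l$ be its minimal dimension, which is attained on a nonempty open set $U_l\subseteq\mathbb R^l$. Then $d_0=1$ and $d_n\ge1$. Put $m_l=|B_l\setminus\hat B|$.

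If $m_l=0$, then $d_l=d_{l-1}+1$.

If $m_l=1$, the new equation determines $\xi_l$ on a dense set, so $d_l\le d_{l-1}$.

Now let $m_l\ge2$. By our supposition, at some point of $U_{l-1}$ the space $N_{l-1}$ contains a vector with $\lambda\ne0$. The orthogonal projection onto $N_{l-1}$ is continuous on $U_{l-1}$, where the rank is constant. So on some nonempty open $U\subseteq U_{l-1}$ there is a continuous field $\eta$ with $(\eta,1)\in N_{l-1}$. Writing $\nabla_{<l}$ for the gradient in $v_1,\dots,v_{l-1}$, consider the identity

$$\eta\cdot\nabla_{<l}\log p_l=-1.\tag{9}$$

It cannot hold throughout $U\times\mathbb R$. Otherwise, take a local integral curve $\gamma$ of $\eta$, which exists by Peano's theorem. Along it, $p_l(\cdot\mid\gamma(\tau))=\exp(-\tau)\,p_l(\cdot\mid\gamma(0))$, which contradicts normalization.

By (A3), we can thus choose a point of $U\times\mathbb R$ where (9) fails and $(\tilde p_e/\tilde p_{e'})'(v_l)\ne0$ for two environments $e,e'\in B_l\setminus\hat B$. There the new equations force $\xi_l=0$ and $\xi_{<l}\cdot\nabla_{<l}\log p_l=-\lambda$. They exclude $(\eta,1)$, so $d_l\le d_{l-1}-1$.

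Summing over $l$ yields

$$\#\{l:m_l\ge2\}\le\#\{l:m_l=0\}.\tag{10}$$

By Lemma C.2(b), $\hat B$ meets at most two true blocks. If it meets one, the left side of (10) is at least two and the right side is at most one. If it meets two, then $|\hat B|=2$. Let $h$ be the number of singletons among these two true blocks. The right side is then $h$, while the left side is at least $3-(2-h)=h+1$. Both cases contradict (10), which proves the claim.

We record a consequence:

$$\hat B\text{ contains an entire true block.}\tag{11}$$

Otherwise, choose $e_l\in B_l\setminus\hat B$ for every $l$. At some point of the open set above, the triangular matrix with rows $\nabla\ell_{e_l}$ is invertible. There $c=0$, so (7) gives $DV=0$, which is impossible.

**Step 3: Analytic mechanisms.** All solutions of (8) have $\lambda=0$ exactly when adding the equation $\lambda=0$ leaves the rank unchanged. Under (b), both coefficient matrices are analytic in $v$, so each attains its maximal rank on a dense open set. By Step 2, the two maximal ranks agree. Hence $c=0$ on a dense set, and so everywhere. This proves (b).

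**Step 4: At most one single node.** By Lemma C.2(b), the hypotheses now hold for both models. We use the following fact:

$$\text{if }i,l,l'\text{ are distinct and }\partial_i\log p_l\equiv\partial_i\log p_{l'},\text{ then both sides vanish.}\tag{12}$$

To see this, let $l'<l$. The common derivative does not depend on $v_l$. So changing $v_i$ multiplies the density $p_l(\cdot\mid v_{\mathrm{pa}(l)})$ by a constant, which must be one.

*Case 1: $\hat B=B_i$, and all nodes other than $i$ are repeated.* By (7) and Lemma C.1(a), $D=\alpha\partial_i$ with $\alpha$ nowhere zero. Then $c=-\alpha\,\partial_i\log p_l$ for every $l\ne i$. Since $n\ge3$, (12) gives $c\equiv0$.

If no node is single, then (11) and Lemma C.2(a) put us in Case 1. So let $u$ be the single node, and note that $n\ge4$. Case 1 also applies if $\hat B=B_u$. If $u$ is a sink of $G$, then (11) with the models exchanged shows that $B_u$ is the singleton block of $\hat M$. Case 1 and Step 1, again with the models exchanged, then give $P=Q$.

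We may thus assume that $\hat B\ne B_u$, and fix a sink $s\ne u$ of $G$. By (11) and Lemma C.2, there is a node $j\ne u$ such that either

- $\hat B=B_j$, or
- $|B_j|=2$, and $\hat B$ consists of $B_u$ and one element of $B_j$.

In both situations, $(B_u\cup B_j)\setminus\hat B$ has exactly one element, which we call $e_*$. Put $R=[n]\setminus\{u,j\}$, so that $|R|\ge2$. By (7) and Lemma C.1(a),

$$DV_R=0,\qquad c=D\ell_{e_*}=-D\log p_l\quad(l\in R).\tag{13}$$

Let $\Phi_\tau$ be the flow that adds $\tau$ to $Z_\sigma$ and fixes $Z_{-\sigma}$. By (13), it preserves each plane $\{V_R=v_R\}$ and each function $F_l=r_{e_*}p_l$ with $l\in R$.

Fix $a\in\hat B$, and let $p^a$ be the density of $P^a$ in the coordinates $v$. The flow preserves the measure $P^a/\tilde q_a(Z_\sigma)$, whose density in the coordinates $z$ does not depend on $z_\sigma$. Since $\Phi_\tau$ fixes $v_R$, its Jacobian determinant equals that of its restriction to a plane. So on every plane it preserves

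$$\omega=\frac{p^a}{\tilde q_a(Z_\sigma)}\,dv_u\,dv_j.$$

*Case 2: $s=j$ and $\hat B=B_j$.* By Lemma C.2(a), $Z_\sigma=\phi(V_j)$. In the coordinates $(v_u,z_\sigma)$, we have $\omega=\prod_{l\ne j}p_l\;dv_u\,dz_\sigma$. This density does not depend on $z_\sigma$, because $j$ is a sink. So $\omega$ is also preserved by translating $z_\sigma$ at fixed $v_u$.

By Fubini's theorem, $\omega\{0\le Z_\sigma\le1\}$ is finite for almost every $v_R$. Lemma C.4(i) and continuity give $DV_u\equiv0$. Here $t(e_*)=u$, so $\ell_{e_*}$ does not depend on $v_j$. Hence $c=D\ell_{e_*}\equiv0$.

*Case 3: $s=j$ and $\hat B\ne B_j$.* Write $D=\alpha\partial_u+\beta\partial_j$. Since $j$ is a sink, (13) gives $c=-\alpha\,\partial_u\log p_l$ for all $l\in R$. Wherever $\alpha=0$, we have $\beta\ne0$ and $0=c=\beta\,\partial_j\ell_{e_*}$. Here $t(e_*)=j$, so (A3) shows that $\alpha\ne0$ on a dense set. Applying (12) to two nodes of $R$ gives $c\equiv0$.

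*Case 4: $s\in R$.* The block $\hat B$ has at least two elements, and their ratios $r_e$ do not depend on $v_s$. By (2) and Lemma C.1(a) for $\hat M$, neither does $Z_\sigma$.

Fix $\bar v=v_{R\setminus\{s\}}$ and a node $l\in R\setminus\{s\}$. Each value of $v_s$ gives a flow on the $(v_u,v_j)$-plane. All these flows translate the same function $Z_\sigma$. They also preserve the same function $F_l$ and the same measure

$$\bar\omega=\frac{\omega}{F_s}=\frac{\bar p^a}{\tilde q_a(Z_\sigma)\,r_{e_*}}\,dv_u\,dv_j,$$

where $\bar p^a=p^a/p_s$ is the marginal density of $V_{-s}$ under $P^a$. We show that the flows coincide for a dense set of $\bar v$.

Let $K$ be the closed set of $\bar v$ for which $F_l$ is constant on the plane. For $\bar v\notin K$, the flows coincide by Lemma C.4(ii).

Suppose that $K$ has interior points. Then $\partial_{t(e_*)}(r_{e_*}p_l)$ vanishes on an open set, so (A3) forces $t(e_*)\in\mathrm{pa}(l)$. In particular, $r_{e_*}$ does not depend on $v_l$. For $\bar v$ in the interior of $K$, integrate over a short interval $I$ around its coordinate $v_l$:

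$$r_{e_*}\ \ge\ r_{e_*}\int_Ip_l\,dv_l=\int_IF_l\,dv_l.$$

The right side is a positive constant on the plane. Also, $\tilde q_a$ is bounded below on $[0,1]$. So on $\{0\le Z_\sigma\le1\}$, the density of $\bar\omega$ is at most a constant multiple of $\bar p^a$. The latter is integrable over the plane for almost every $\bar v$. By Lemma C.4(i), the flows coincide for almost every $\bar v$ in the interior of $K$.

Thus, for a dense set of $\bar v$, the planar flow does not depend on $v_s$. For such $\bar v$, integrate the identity $F_s\circ\Phi_\tau=F_s$ over $v_s$. Since $\int F_s\,dv_s=r_{e_*}$, we obtain $r_{e_*}\circ\Phi_\tau=r_{e_*}$. Hence $c=D\ell_{e_*}$ vanishes on a dense set, and so everywhere.

In every case, Step 1 gives $Q=P$. This proves (a). ∎
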